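\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}

\title{Containment control with measurement noises:\\ exact conditions under switching directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment control is studied for single-integrator followers that measure the relative positions of their neighbors in white Gaussian noise, over a deterministic switching directed network which they do not know. The followers exchange no messages. They share a clock, can tell their neighbors apart, and know bounds on the noise intensity and on the dwell time of the links. For stationary leaders, containment in mean square and almost surely is shown to be achievable if and only if the links that keep reappearing contain a spanning forest rooted at the leaders. One protocol works on all such networks, however long the gaps between reappearances are. It makes each follower oscillate with an amplitude that displays its uncertainty. Some motion of isolated followers is unavoidable: with one leader and two followers, every protocol in which a follower without neighbors stands still fails on some such network. For leaders with a known speed bound, mean square containment is achievable if and only if an explicit function of the switching signal and the speed bound tends to zero. Upper and lower error bounds in terms of this function are given, and they differ by a logarithmic factor in time.
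\end{abstract}

\section{Introduction}

In containment control, followers must enter the convex hull of a group of leaders by observing their neighbors (Ji et al., 2008; Liu et al., 2012). Two features of real networks make this difficult: measurements are noisy, and links come and go.

The usual remedy for noise is a stochastic approximation protocol, in which relative measurements are multiplied by a decreasing gain (Huang and Manton, 2009; Li and Zhang, 2010; Huang, 2012). Zheng, Li and Wang (2014) analyzed such protocols for containment on a fixed directed graph. For suitably decaying gains, they found necessary and sufficient conditions for stationary leaders and for leaders whose velocity is proportional to the gain. They left switching topologies open. Noisy containment was also studied by Wang et al.\ (2014), and Cheng et al.\ (2014) obtained bounded mean square errors for polynomial leaders.

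Under switching, the weakest natural requirement is that each follower can be reached from a leader along links that keep reappearing. Averaging protocols can fail under this requirement even without noise (Moreau, 2005). Shi et al.\ (2012) showed that it suffices for noise-free set tracking when the links among the followers are bidirectional. For general directed graphs they used joint connectivity over windows of bounded length. With noise, Chen et al.\ (2017) allowed windows of length $t^{\alpha}$ at time $t$. They proved that $\alpha=1/2$ is critical for leaderless stochastic approximation on balanced graphs. These results concern particular protocols. They do not say how much connectivity the problem itself needs.

Algorithms that tolerate long gaps often attach a quality label to each estimate. Examples are the freshness index of Mitra et al.\ (2020), and the accuracy parameter of Feinerman and Korman (2015), who obtained competitive errors at every sensor and time for a restricted class of meeting patterns. Those labels are transmitted exactly. In the model of Zheng, Li and Wang there are no messages. A follower sees only noisy positions, and a neighbor that stands still may be a leader or an uninformed follower.

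This paper determines when containment is possible in that model, for deterministic switching with a known dwell time. The precise assumptions are in Section 2. There are three main results.

First, for stationary leaders, the weakest requirement above is necessary and sufficient (Theorem 1). A single protocol achieves containment under it, in mean square and almost surely, without knowing the switching signal, the number of agents or which neighbors are leaders. Thus no restriction on the growth of the windows is needed.

Second, this cannot be done by a protocol in which isolated followers stand still, already with one leader and two followers (Theorem 2). This excludes every protocol whose input is a sum over the current neighbors, whether it is linear, nonlinear, adaptive or randomized.

Third, for leaders with a known speed bound we define a number $\eps_i(t)$ from the time-respecting paths to follower $i$. Once $\eps_i(t)$ is small, the same protocol has mean square error $O(\eps_i(t)^2\log t)$ (Theorem 3). No protocol, even one that knows the switching signal, has error below a fixed multiple of $\eps_i(t)^2$ for all followers and times (Theorem 4). Mean square containment is achievable if and only if $\eps_i(t)\to0$ for every follower (Theorem 5).

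The protocols follow the neighbor with the best label, as in the two papers just cited and in Bellman--Ford routing (Bertsekas and Tsitsiklis, 1989). They signal through the control action, an idea that goes back to Witsenhausen (1968). The new point is that the label is the \emph{amplitude} of a motion. An observer often cannot detect this motion. But then the amplitude is below the observer's own noise level, so that mistaking the neighbor for a leader does no harm.

Section 2 contains the model and three lemmas. Sections 3 and 4 treat stationary and dynamic leaders. Section 5 gives examples and Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf e$ is a fixed unit vector in $\mathbb R^N$, $a^+=\max\{a,0\}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The constant $C$ may change from line to line. It depends only on the number of agents $n$ and on $N$, unless stated otherwise.

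\section{Preliminaries}

There are $n$ agents with positions $x_i(t)\in\mathbb R^N$, divided into leaders $\mathscr R$ and followers $\mathscr F$. Each follower obeys $\dot x_i=u_i$. A locally integrable function $v\ge0$ is given. A motion of the leaders is \emph{admissible} if it is deterministic and absolutely continuous, and $|\dot x_j(t)|\le v(t)$ for $j\in\mathscr R$. Stationary leaders correspond to $v=0$. Put
\[
V(s,t)=\int_s^t v(\tau)\,d\tau,\qquad K(t)=Co\{x_j(t):j\in\mathscr R\},\qquad \Delta=\max_{i\in\mathscr F}\dist(x_i(0),K(0)).
\]
The Hausdorff distance between $K(s)$ and $K(t)$ is at most $V(s,t)$.

A \emph{switching signal} assigns to each link $(j,i)$, where $i\in\mathscr F$ and $j\ne i$, a deterministic set $S_{ji}\subset[0,\infty)$ of times at which the link is on. While it is on, follower $i$ measures $x_j-x_i+\sigma_{ji}\eta_{ji}$, where the $\eta_{ji}$ are independent standard white noises. A follower knows its own displacement, so this is equivalent to observing the \emph{record}
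\begin{equation}\label{record}
dz_{ji}=1_{S_{ji}}(t)\big[(x_j(t)-x_i(0))\,dt+\sigma_{ji}\,dW_{ji}\big],
\end{equation}
with independent standard Brownian motions $W_{ji}$ in $\mathbb R^N$. A positive lower bound on the dwell time and an upper bound on the noise intensities are known. After choosing the units of time and length, this gives the standing assumption
\[
\text{each $S_{ji}$ is a union of intervals of length at least $2$, and }\ 0<\sigma_{ji}\le1 .
\]
We write $\sigma_0=\min\sigma_{ji}$.

\begin{definition}
A \emph{protocol} gives each displacement $x_i(t)-x_i(0)$, $i\in\mathscr F$, as a measurable non-anticipative function of the records $z_{ji}$, the on-times $S_{ji}$ of the links into $i$, and an independent private random seed. The paths are continuous, and the closed loop is required to have a weak solution. An \emph{informed protocol} may also depend on the whole switching signal, past and future. A protocol is \emph{quiet} if each follower is at rest on every interval in which none of its incoming links is on.
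\end{definition}

The stochastic approximation protocol of Zheng, Li and Wang (2014), summed over the current neighbors, is a quiet protocol for every choice of the gain.

\begin{definition}
Containment is achieved \emph{in mean square} if $E\dist(x_i(t),K(t))^2\to0$, and \emph{almost surely} if $\dist(x_i(t),K(t))\to0$ a.s., for every follower, all initial positions and every admissible motion of the leaders.
\end{definition}

\begin{definition}
A \emph{relay of width $b$ to $i$ within $[s,t]$} consists of agents $j_0\in\mathscr R,\ j_1,\dots,j_h=i$ and times $s=t_0\le\dots\le t_h\le t$ such that each link $(j_{k-1},j_k)$ is on for a total time at least $b$ in $[t_{k-1},t_k]$. Put
\[
\eps_i(t)=\inf\big\{\eps\in(0,1]:\ \text{for some $s$ with $V(s,t)\le\eps$ there is a relay of width $\eps^{-2}$ to $i$ within $[s,t]$}\big\},
\]
and $\eps_i(t)=1$ if the set is empty.
\end{definition}

Loops can be removed from a relay, so we may assume $h<n$. The intervals $[l,l+1]$, $l=0,1,\dots$, are called \emph{slots}. A slot is \emph{complete} for a link if the link is on throughout its interior.

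\begin{lemma}\label{slots}
Let $\eps_i(t)<\eps\le1/10$. There are agents $j_0\in\mathscr R,\dots,j_h=i$ with $h<n$, and integers $l_0<\dots<l_h\le\lfloor t\rfloor-1$ with $V(l_0,t)\le\eps$, such that each link $(j_{k-1},j_k)$ has at least $\eps^{-2}/4$ complete slots in $[l_{k-1},l_k]$.
\end{lemma}
\pf Take a relay of width $b=\eps^{-2}\ge100$ within $[s,t]$, with $V(s,t)\le\eps$. At most two of the on-intervals of the $k$th link in $[t_{k-1},t_k]$ are shorter than $2$. An interval of length $\lambda\ge2$ contains at least $\lambda/3$ slots. So the link has at least $(b-4)/3$ complete slots there, and at least $b/4$ remain after discarding the last one. Let $l_k$ be the end of the last remaining slot, and let $l_0=\lceil s\rceil$. \eop

Let $\W$ be the law of the seeds and records when the records are pure noise, $dz_{ji}=1_{S_{ji}}\sigma_{ji}dW_{ji}$.

\begin{lemma}[Girsanov; Liptser and Shiryaev, 2001, Chapter 7]\label{girsanov}
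For any informed protocol, the law of the seeds and records on $[0,t]$ is equivalent to $\W$, with density
\begin{equation}\label{density}
D=\exp\sum_{(j,i)}\sigma_{ji}^{-2}\Big(\int_0^t b_{ji}^T\,dz_{ji}-\frac12\int_0^t|b_{ji}|^2d\tau\Big),\qquad b_{ji}=1_{S_{ji}}\,(x_j-x_i(0)).
\end{equation}
\end{lemma}
The hypothesis of the cited result is that $\int_0^t|b_{ji}|^2<\infty$ a.s.\ under both laws. It holds because the paths are continuous.

The next lemma limits the information that crosses a moving cut. It allows for links in both directions across the cut, and for any signaling by the followers.

\begin{lemma}\label{cut}
Let the followers start at the origin and let all leaders share one trajectory. Fix an informed protocol, times $0\le s<t$, a point $x^0$, and numbers $T_j\in[s,\infty]$ such that $T_j=s$ for the leaders and $T_i>t$ for some follower $i$. Say that $(j,k)$ is \emph{cut} at time $\tau\in[s,t]$ if it is on and $T_j\le\tau<T_k$, and put
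\[
J=\sum_{(j,k)}\sigma_{jk}^{-2}\int_{\{\tau:\ (j,k)\text{ is cut}\}}|x_j(\tau)-x^0|^2\,d\tau .
\]
Let $P_1,\dots,P_M$ be the laws produced by $M$ leader trajectories that agree on $[0,s)$, and let $A_1,\dots,A_M\subset\mathbb R^N$ be disjoint Borel sets. Then for every $\kappa>0$,
\[
\sum_{\mu=1}^M P_\mu\big(x_i(t)\in A_\mu,\ J\le\kappa\big)^2\le e^{\kappa}.
\]
\end{lemma}
\pf Let $\mathcal Y$ be generated by the seeds and by the records of each follower $k$ up to time $\min\{T_k,t\}$. Up to that time $x_k$ is $\mathcal Y$-measurable. In particular, $x_i(t)$ is.

Let $D_\mu$ be the density (\ref{density}) of $P_\mu$. Let $\tilde D_\mu$ be the same expression with $x_j$ replaced by $x^0$ whenever the link is cut. Write $\tilde D_\mu=D'D''_\mu$, where $D'$ collects the integrals for each link $(j,k)$ up to time $\min\{T_k,t\}$. An integrand of $D'$ at time $\tau$ involves a leader before time $s$, a follower $j$ before time $T_j$, or the point $x^0$. Hence $D'$ is $\mathcal Y$-measurable and does not depend on $\mu$. It is a stochastic exponential, so $Q=D'\,\W$ has mass at most $1$. Under $\W$, the increments that enter $D''_\mu$ are independent of $\mathcal Y$. So $D''_\mu$ is the final value of a nonnegative local martingale in the filtration enlarged by $\mathcal Y$, and $E_{\W}[D''_\mu\mid\mathcal Y]\le1$.

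Let $F=\{x_i(t)\in A_\mu,\ J\le\kappa\}$ and $R=\tilde D_\mu/D_\mu$. The above gives
\[
E_\mu[R\,1_F]=E_{\W}[\tilde D_\mu1_F]\le Q(x_i(t)\in A_\mu).
\]
Also $R=\exp(-H-J/2)$, where $H$ is the final value of a $P_\mu$-local martingale with quadratic variation $J$. Thus $E_\mu[R^{-1}1_F]\le e^\kappa E_\mu e^{H-J/2}\le e^\kappa$. By the Cauchy--Schwarz inequality, $P_\mu(F)^2\le e^\kappa Q(x_i(t)\in A_\mu)$. Now sum over $\mu$. \eop

\section{Containment control with multiple stationary leaders}

We describe the protocol for general $v$, because it is used again in Section 4.

At each integer time $l$, follower $i$ computes a \emph{center} $c_i(l)\in\mathbb R^N$ and a \emph{radius} $\rho_i(l)>0$. Fix smooth functions $\varphi,\psi:[0,1]\to[0,1]$ such that $\varphi(0)=1$, $\varphi=0$ on $[\frac14,1]$, $\psi=0$ on $[0,\frac12]\cup\{1\}$, and $\psi=1$ on $[\frac58,\frac78]$. With $c_i(-1)=x_i(0)$, the follower moves according to
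\begin{equation}\label{motion}
x_i(l+\tau)=c_i(l)+\varphi(\tau)\big(c_i(l-1)-c_i(l)\big)+\psi(\tau)\rho_i(l)\,\mathbf e,\qquad 0\le\tau\le1 .
\end{equation}
So it goes to its center, pauses, and makes one excursion of length $\rho_i(l)$. The input $u_i$ is the derivative of (\ref{motion}).

From each complete slot $[u,u+1]$ of a link $(j,i)$, follower $i$ takes two samples:
\[
x_i(0)+4\int_{u+1/4}^{u+1/2}dz_{ji}\qquad\text{and}\qquad 4\,\mathbf e^T\Big(\int_{u+5/8}^{u+7/8}dz_{ji}-\int_{u+1/4}^{u+1/2}dz_{ji}\Big).
\]
The term $x_i(0)$ is only bookkeeping, since (\ref{motion}) uses displacements. If $j$ is a follower, the samples equal $c_j(u)$ and $\rho_j(u)$ plus noise. If $j$ is a leader, they equal an average of its positions in the slot and a number of modulus at most $V(u,u+1)$, plus noise. The noise is a centered Gaussian vector in $\mathbb R^{N+1}$ with covariance at most $12I$. It is independent for different links and for different slots.

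A \emph{batch} $B$ is a finite nonempty set of complete slots of one link $(j,i)$. Let $m_B$ be its size and $\nu_B=m_B^{-1/2}$. Let $\hat c_B$ and $\hat\rho_B$ be the means of its samples, and let $\nu_BZ_B$ be the norm of the mean noise. Then
\begin{equation}\label{tail}
P(Z_B>z)\le Ce^{-z^2/48}.
\end{equation}
Put $d_j(u)=\dist(c_j(u),K(u))$ for followers and $d_j(u)=\rho_j(u)=0$ for leaders. Let $\bar d_B$ and $\bar\rho_B$ be the means of $d_j(u)$ and $\rho_j(u)$ over $B$. If $B$ starts at time $s$ and is used at time $l$, write $V_B=V(s,l)$. The distance to a convex set is a convex function, so
\begin{equation}\label{basic}
\dist(\hat c_B,K(l))\le\bar d_B+V_B+\nu_BZ_B,\qquad |\hat\rho_B-\bar\rho_B|\le V_B+\nu_BZ_B .
\end{equation}
For the same reason, (\ref{motion}) gives, for $l=\lfloor t\rfloor\ge1$,
\begin{equation}\label{position}
\dist(x_i(t),K(t))\le d_i(l)+d_i(l-1)+\rho_i(l)+V(l-1,t).
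\end{equation}

At time $l$, follower $i$ compares some batches that ended by time $l$, called \emph{current}. Each has center $\hat c_B$ and a \emph{score} $r_B$. There is also a \emph{default} with center $x_i(0)$ and score $1+V(0,l)$. The follower selects the lowest score, with ties broken in a fixed order. It takes the corresponding center as $c_i(l)$ and the score as $\rho_i(l)$. If the default is selected, then
\begin{equation}\label{default}
d_i(l)\le\rho_i(l)+\Delta\le(1+\Delta)\rho_i(l).
\end{equation}

\medskip\noindent{\bf Protocol I.} If a link has had $M$ complete slots so far, its current batches consist of the last $m$ of them, for $1\le m\le M$. For such a batch put $M_B=M$ and
\[
\gamma_B=\nu_B\sqrt{2000\log(2M_B)},\qquad r_B=\hat\rho_B^{\,+}+2V_B+2\gamma_B .
\]

\begin{lemma}\label{valid}
Under Protocol I, for any switching signal and any admissible motion, there is a random variable $X\ge0$ with $\|X\|_6\le C$ such that a.s.
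\begin{align}
d_i(l)&\le\Gamma_0\,\rho_i(l),\qquad \Gamma_0=1+\Delta+X(\Delta+2X),\label{ratio}\\
r_B&\le\bar\rho_B+3V_B+(3+X)\gamma_B\label{score}
\end{align}
for all followers $i$, all times $l$ and all current batches $B$.
\end{lemma}
\pf Call $B$ \emph{exceptional} if $\nu_BZ_B>\gamma_B$. Let $X=\sum M_BZ_B$, summed over all exceptional batches that are ever current. By H\"older's inequality and (\ref{tail}),
\[
\|Z_B1_{\{B\text{ exceptional}\}}\|_6\le\|Z_B\|_{12}\,P(B\text{ exceptional})^{1/12}\le CM_B^{-2000/576}.
\]
Each link has at most $M$ batches with $M_B=M$. So $\|X\|_6\le C\sum_M M^{2-2000/576}\le C$. For every batch we have $\nu_BZ_B\le(1+X)\gamma_B$, and (\ref{score}) follows from (\ref{basic}).

We next show that
\begin{equation}\label{excess}
d_i(l)\le\rho_i(l)+\Delta+2X .
\end{equation}
If $i$ selects a batch $B$ of the link $(j,i)$ at time $l$, then (\ref{basic}) gives
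\[
d_i(l)-\rho_i(l)\le\bar d_B-\bar\rho_B+2(\nu_BZ_B-\gamma_B)\le\max_{u\in B}\big(d_j(u)-\rho_j(u)\big)+2Z_B1_{\{B\text{ exceptional}\}}.
\]
Repeat this at a maximizing pair $(j,u)$, until a leader or a default is reached. Each new batch ends strictly before the previous one, so the process stops and no batch occurs twice. With (\ref{default}), this proves (\ref{excess}).

Now we prove (\ref{ratio}) by induction on $l$. For a default it follows from (\ref{default}). If an exceptional batch is selected, then $\rho_i(l)\ge\nu_B\ge1/M_B\ge1/X$, and (\ref{ratio}) follows from (\ref{excess}). If any other batch is selected, then (\ref{basic}) and the induction hypothesis give
\[
d_i(l)\le\Gamma_0\bar\rho_B+V_B+\gamma_B\le\Gamma_0(\bar\rho_B+V_B+\gamma_B)\le\Gamma_0r_B=\Gamma_0\rho_i(l).
\]
This completes the induction. \eop

A link is \emph{recurrent} if $S_{ji}$ is unbounded. Consider the following assumption.

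\medskip\noindent(A1) Every follower can be reached from a leader by a directed path of recurrent links.

\begin{theorem}\label{T1}
Let the leaders be stationary. If (A1) holds, then Protocol I achieves containment in mean square and almost surely. If (A1) fails, then no informed protocol achieves containment in either sense.
\end{theorem}
\pf Sufficiency. Let $(j,i)$ be recurrent. Its number $M$ of complete slots up to time $l$ tends to infinity with $l$. Consider the batch of the last $\lceil M/2\rceil$ slots. Its starting time tends to infinity and $\gamma_B\to0$. By (\ref{score}), $\limsup_l\rho_i(l)\le\limsup_l\rho_j(l)$ a.s. The radius of a leader is zero, so (A1) gives $\rho_i(l)\to0$ a.s.\ for every follower. By (\ref{position}) and (\ref{ratio}), containment holds almost surely. The default gives $\rho_i(l)\le1$, so $\dist(x_i(t),K(t))\le3\Gamma_0$. Since $\Gamma_0\in L^2$, dominated convergence gives containment in mean square.

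Necessity. Put all leaders at a point $\theta$ and start the followers at the origin. Use Lemma \ref{cut} with $s=0$ and $x^0=0$. Let $T_j=0$ for the leaders and for the followers reachable from them by recurrent links, and let $T_j=\infty$ otherwise. Since (A1) fails, $T_i=\infty$ for some $i$. No recurrent link is ever cut. Hence $J$ is the same for all large $t$, and it is finite a.s.\ for each $\theta$.

There are uncountably many $\theta$, so for some integer $\kappa$ infinitely many of them satisfy $P_\theta(J\le\kappa)\ge3/4$. Choose $M>4e^\kappa$ of them, and disjoint balls $A_\mu$ centered at them. Either kind of containment implies $P_\mu(x_i(t)\in A_\mu)\ge3/4$ for all $\mu$ and large $t$. The sum in Lemma \ref{cut} is then at least $M/4>e^\kappa$, a contradiction. \eop

Under Protocol I a follower keeps moving when it has no neighbors. The next theorem shows that this is necessary. The protocol in it may use the identities of all agents, including that of the leader.

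\begin{theorem}\label{T2}
Consider a stationary leader $0$ and followers $1$ and $2$. For every quiet protocol there are a switching signal satisfying (A1) and initial positions for which the followers converge to the leader neither in mean square nor almost surely.
\end{theorem}
\pf Suppose not. Start both followers at the origin and put the leader at $\theta$. Then, under every signal satisfying (A1), both $|x_i(t)-\theta|$ and $\int_t^{t+2}|x_i-\theta|^2d\tau$ tend to zero in probability.

\emph{Step 1.} Let a signal be given on $[0,t_0]$, with on-intervals of length at least $2$. We claim that there are disjoint intervals $I_k=[s_k,s_k+2]$, with $t_0<s_1<s_2<\cdots$, that have the following property. If after $t_0$ only the link $(2,1)$ is on, and it is on exactly in the intervals $I_k$, then for every $\theta$
\begin{equation}\label{agree}
x_1(t)-x_2(t_0)\to0\quad\text{in probability}.
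\end{equation}
Let $Y_i$ consist of the seed and the records of follower $i$ on $[0,t_0]$. Under $\W$, the data $Y_1$ and $Y_2$ are independent, and $x_2(t_0)$ is a function of $Y_2$. Let $\pi$ be its law under $\W$. Define a law $\mathbb Q$ for a point $\zeta$ and all the data of follower $1$ as follows. The point $\zeta$ has law $\pi$. Independently, $Y_1$ has its law under $\W$. During the intervals $I_k$, follower $1$ measures an agent at rest at $\zeta$.

Consider an auxiliary experiment in which the position $\zeta$ of the leader is drawn from $\pi$. The signal is the given one up to $t_0$. Afterwards $(0,2)$ is always on, $(2,1)$ is on in the intervals $I_k$, and the other links are off. This signal satisfies (A1) for any choice of the $I_k$, and the motion of follower $2$ does not depend on that choice. We can therefore choose the $s_k$ so sparse that
\begin{equation}\label{energy}
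\sum_k\int_{I_k}|x_2-\zeta|^2d\tau<\infty\quad\text{a.s.}
\end{equation}
In this experiment $x_1(t)-\zeta\to0$ in probability. By Lemma \ref{girsanov}, the law of $(\zeta,Y_1)$ is equivalent to its law under $\mathbb Q$. Given $\zeta$, $Y_1$ and the path of $x_2$, the later record of follower $1$ differs from that under $\mathbb Q$ by a drift, which is square integrable by (\ref{energy}). By the Cameron--Martin theorem, the law of $\zeta$ and all the data of follower $1$ is equivalent to $\mathbb Q$. Hence $x_1(t)-\zeta\to0$ in $\mathbb Q$-probability.

Return to the experiment in the claim, and put $\zeta=x_2(t_0)$. By Lemma \ref{girsanov}, the law of $(\zeta,Y_1)$ is absolutely continuous with respect to its law under $\mathbb Q$. The protocol is quiet, so follower $2$ stays at $\zeta$, and the later record of follower $1$ has the same conditional law as under $\mathbb Q$. The whole law is thus absolutely continuous with respect to $\mathbb Q$, and (\ref{agree}) follows.

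\emph{Step 2.} Choose $\delta_k>0$ with $(1+1/\sigma_0)\sum_k\delta_k\le1/4$. We build a signal in rounds, with at most one link on at a time. Round $k$ has three parts.
\begin{enumerate}
\item The link $(0,1)$ is on for two time units.
\item The signal of Step 1 is followed until the end $\tau_k$ of one of its on-intervals. We take $\tau_k$ so late that $P_\theta(|x_1(\tau_k)-x_2(\tau_k)|>\delta_k)\le\delta_k$ for both $\theta=0$ and $\theta=\mathbf e$.
\item The link $(1,2)$ is on during $[\tau_k,\tau_k+2]$.
\end{enumerate}
The links $(0,1)$ and $(1,2)$ are recurrent, so (A1) holds.

Follower $2$ receives data only in the third parts, when follower $1$ is at rest. Its record in round $k$ therefore has the constant drift $x_1(\tau_k)$. Define a reference law for its data by using the drift $x_2(\tau_k)$ instead. This drift is a function of its own earlier data, so the reference law does not depend on $\theta$. Given the past, the two laws of the $k$th record are at total variation distance at most $|x_1(\tau_k)-x_2(\tau_k)|/\sigma_0$.

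Couple the records round by round. For $\theta\in\{0,\mathbf e\}$, the law of all the data of follower $2$ is then within $\sum_k\delta_k(1+1/\sigma_0)\le1/4$ of the reference law. So the laws for $\theta=0$ and $\theta=\mathbf e$ are within $1/2$ of each other. But $x_2(t)\to\theta$ in probability under both, which forces their distance to be $1$. \eop

\begin{remark}
The signal in Step 2 has the shape of the classical counterexample for averaging (Moreau, 2005). Step 1 shows that no quiet protocol can escape it. Follower $1$ must eventually trust a motionless neighbor, because that neighbor might have been measuring the leader in the meantime.
\end{remark}

\section{Containment control with multiple dynamic leaders}

In this section $v$ is any locally integrable speed bound known to the followers. The leaders need not stay in a bounded set. We first bound the error of Protocol I.

\begin{theorem}\label{T3}
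Under Protocol I, for any switching signal and any admissible motion, there is a random variable $\Gamma$ with $E\Gamma^2\le C(1+\Delta)^2$ such that a.s.
\[
\dist(x_i(t),K(t))\le\Gamma\,\eps_i(t)\sqrt{\log t}\qquad\text{for all $i$ and $t$ with $\eps_i(t)<1/10$}.
\]
\end{theorem}
\pf Let $\eps_i(t)<\eps\le1/10$, and take $j_k$ and $l_k$ from Lemma \ref{slots}. Let $a_k$ be the maximum of $\rho_{j_k}(l)$ over $l_k\le l\le t$. Then $a_0=0$. For $k\ge1$ and such $l$, let $B$ consist of the last $\lfloor\eps^{-2}/4\rfloor$ complete slots of $(j_{k-1},j_k)$. They lie in $[l_{k-1},l]$. So $\bar\rho_B\le a_{k-1}$ and $V_B\le\eps$. Since $M_B\le t$, also $\gamma_B\le C\eps\sqrt{\log t}$. By (\ref{score}),
\[
a_k\le a_{k-1}+C(1+X)\eps\sqrt{\log t}.
\]
Sum over $k\le h<n$, apply (\ref{position}) and (\ref{ratio}), and let $\eps\downarrow\eps_i(t)$. The claim holds with $\Gamma=C(1+\Delta)(1+X)^3$. \eop

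The converse rests on the following lemma. Put $a=\sigma_0/(13n)$ and $c=a^2/20$.

\begin{lemma}\label{two}
Fix an informed protocol and start the followers at the origin. Let $0<\eps\le1$ and $s<t$, and assume that there is no relay of width $\eps^{-2}$ to $i$ within $[s,t]$. Assume also that either $s=0$, or $V(s,t)\ge\eps$ and a common admissible trajectory $\xi$ of the leaders is given on $[0,s]$. Then $\xi$ can be defined admissibly on $[s,t]$ so that
\[
E|x_j(\tau)-\xi(\tau)|^2\ge c\,\eps^2
\]
for some follower $j$ and some $\tau\in[s,t]$. Moreover, either $(j,\tau)=(i,t)$ or there is a relay of width $\eps^{-2}$ to $j$ within $[s,\tau]$.
\end{lemma}
\pf For a follower $j$, let $T_j$ be the first time such that there is a relay of width $\eps^{-2}$ to $j$ within $[s,T_j]$, with $T_j=\infty$ if there is none. For leaders let $T_j=s$. Then $T_i>t$. Each link $(j,k)$ is cut for a total time at most $\eps^{-2}$, since otherwise it would complete a relay to $k$ before $T_k$.

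If $s=0$, put $x^0=0$ and $\xi^\pm\equiv\pm a\eps\,\mathbf e$. Otherwise put $x^0=\xi(s)$ and
\[
\xi^\pm(\tau)=x^0\pm a\eps\,\frac{V(s,\tau)}{V(s,t)}\,\mathbf e,\qquad s\le\tau\le t .
\]
Both trajectories are admissible. Suppose that the conclusion fails for both. Then $E|x_j(\tau)-x^0|^2\le2(c+a^2)\eps^2\le3a^2\eps^2$ whenever $T_j\le\tau\le t$. Hence $EJ\le3n^2a^2/\sigma_0^2<1/50$, and $P(J>0.4)\le1/20$. Also $P(|x_i(t)-\xi^\pm(t)|\ge a\eps)\le c/a^2=1/20$. The open balls of radius $a\eps$ around $\xi^\pm(t)$ are disjoint. Lemma \ref{cut} now gives $2(0.9)^2\le e^{0.4}$, which is false. \eop

\begin{theorem}\label{T4}
For every switching signal, informed protocol, follower $i$ and time $t>0$, there are initial positions with $\Delta\le1$, an admissible motion, a follower $j$ and a time $\tau\le t$ such that
\[
\eps_j(\tau)\le\eps_i(t)\qquad\text{and}\qquad E\dist(x_j(\tau),K(\tau))^2\ge\tfrac c4\,\eps_i(t)^2 .
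\]
\end{theorem}
\pf Let $\eps=\eps_i(t)/2$, which is positive because $\eps_i(t)\ge\min\{1,t^{-1/2}\}$. Let $s\ge0$ be the least time with $V(s,t)\le\eps$. Then $s=0$ or $V(s,t)=\eps$, and there is no relay of width $\eps^{-2}$ to $i$ within $[s,t]$. Apply Lemma \ref{two}, with the leaders at the origin on $[0,s]$ if $s>0$. If there is a relay of width $\eps^{-2}$ to $j$ within $[s,\tau]$, then $\eps_j(\tau)\le\eps$. \eop

Theorems \ref{T3} and \ref{T4} do not yet give an exact criterion, since $\eps_i(t)$ may tend to zero more slowly than $(\log t)^{-1/2}$. The logarithm is the price of controlling all batches at once. To avoid it, we let misleading batches occur infinitely often, and show that their effect dies out as it passes from one follower to the next.

Fix $\delta\in(0,1)$. Let $q=\lceil4/\delta\rceil$, and let $L$ be an integer with $(2n+1)/(2L+1)\le\delta/4$. By (\ref{tail}) there is $C_q\ge1$, depending only on $q$ and $N$, such that $\|(1+Z_B)^{2q-1}\|_2\le C_q$ for every batch. Put $\Lambda_g=4nC_q2^g$ for $g=0,1,\dots$. An upper bound may be used in place of $n$.

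\medskip\noindent{\bf Protocol II.} Number the complete slots of each link $1,2,3,\dots$. A slot has \emph{level} $g$ if its number is an odd multiple of $2^g$. Divide the slots of level $g$ into consecutive batches of size $4^{Lg}$. For each link and each level, the most recently finished batch is current, and its score is
\[
r_B=\Lambda_g\big(\hat\rho_B^{\,+}+2V_B+\nu_B\big).
\]
The motion (\ref{motion}), the default and the selection rule are unchanged.

\medskip\noindent(A2) $\eps_i(t)\to0$ as $t\to\infty$, for every follower $i$.

\medskip\noindent For $v=0$, assumption (A2) is equivalent to (A1).

\begin{theorem}\label{T5}
Let the leaders have the speed bound $v$. If (A2) holds, then Protocol II achieves containment in mean square, and
\[
E\dist(x_i(t),K(t))^2=O\big(\eps_i(t)^{2-\delta}\big)\qquad(t\to\infty).
\]
If (A2) fails, then no informed protocol achieves containment in mean square.
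\end{theorem}
\pf Sufficiency. In this part constants may also depend on $\delta$.

\emph{Step 1: the radii are small.} Let $\eps_i(t)<\eps\le1/10$, and take $j_k$ and $l_k$ from Lemma \ref{slots}. Let $g\ge0$ be the largest integer with $2^{(2L+1)g}\le\eps^{-2}/16$. The current batch of level $g$ lies among the last $2^{g+2}4^{Lg}\le\eps^{-2}/4$ complete slots of its link. For this level,
\[
\Lambda_g\le C\eps^{-2/(2L+1)},\qquad \nu_B=2^{-Lg}\le C\eps^{2L/(2L+1)}.
\]
By (\ref{basic}), $r_B\le\Lambda_g(\bar\rho_B+3V_B+\nu_B(1+Z_B))$. Let $a_k$ be the maximum of $\|\rho_{j_k}(l)\|_4$ over $l_k\le l\le t$. As in Theorem \ref{T3}, we get $a_0=0$ and $a_k\le\Lambda_g(a_{k-1}+C\eps^{2L/(2L+1)})$. Hence $a_h\le C\eps^{(2L-2n)/(2L+1)}\le C\eps^{1-\delta/4}$. Letting $\eps\downarrow\eps_i(t)$ gives
\begin{equation}\label{radius}
\|\rho_i(l)\|_4\le C\eps_i(t)^{1-\delta/4}\qquad\text{for }l=\lfloor t\rfloor-1,\ \lfloor t\rfloor .
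\end{equation}
By (A2) this applies for all large $t$. At earlier times $\rho_i(l)\le1+V(0,l)$. Therefore $\sup_{i,l}\|\rho_i(l)\|_4<\infty$.

\emph{Step 2: the radii control the errors.} Let $\Phi(d,\rho)=d^q/\rho^{q-1}$ for $d\ge0$ and $\rho>0$, and let $\Phi(0,0)=0$. This function is convex and homogeneous of degree one, hence subadditive. Write $\Phi_j(u)=\Phi(d_j(u),\rho_j(u))$, and let $\bar\Phi_B$ be its mean over $B$.

Suppose that $i$ selects a batch $B$ of level $g$ at time $l$. From (\ref{basic}) and $\nu_B\le r_B/\Lambda_g$ we obtain
\[
d_i(l)\le(1+Z_B)(\bar d_B+V_B+\nu_B),\qquad \bar\rho_B+V_B+\nu_B\le(1+Z_B)\,\rho_i(l)/\Lambda_g .
\]
By subadditivity and convexity,
\[
\Phi(\bar d_B+V_B+\nu_B,\ \bar\rho_B+V_B+\nu_B)\le\bar\Phi_B+V_B+\nu_B\le\bar\Phi_B+\rho_i(l).
\]
If the default is selected, we use (\ref{default}). In all cases,
\begin{equation}\label{potential}
\Phi_i(l)\le(1+\Delta)^q\rho_i(l)+\sum_B\Lambda_{g}^{1-q}(1+Z_B)^{2q-1}\big(\bar\Phi_B+\rho_i(l)\big).
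\end{equation}
The sum is over the current batches of $i$, and $g$ is the level of $B$. These batches form a deterministic family with at most $n$ members at each level.

The centers and radii at time $u$ are functions of the noises in the batches finished by time $u$. If the slot $[u,u+1]$ belongs to $B$, then $B$ is not one of these batches. Different batches of a link share no slot. Hence \emph{$Z_B$ is independent of $\bar\Phi_B$}. Since $nC_q\sum_g\Lambda_g^{1-q}\le1/2$, taking expectations in (\ref{potential}) gives
\[
E\Phi_i(l)\le\big((1+\Delta)^q+1\big)\|\rho_i(l)\|_2+\tfrac12\max_{j,\ u<l}E\Phi_j(u).
\]
By Step 1 and induction on $l$, $\Phi^*:=\sup_{i,l}E\Phi_i(l)<\infty$.

Finally, $d_i^2=\Phi_i^{2/q}\rho_i^{2-2/q}$, and $2(q-1)/(q-2)\le4$. H\"older's inequality yields
\[
Ed_i(l)^2\le(\Phi^*)^{2/q}\,\|\rho_i(l)\|_4^{2-2/q}.
\]
We have $(2-2/q)(1-\delta/4)\ge2-\delta$, and $V(\lfloor t\rfloor-1,t)\le\eps_i(t)$ for large $t$ by Lemma \ref{slots}. The stated bound now follows from (\ref{radius}) and (\ref{position}).

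Necessity. Stationary leaders are admissible, so by Theorem \ref{T1} we may assume (A1). Since (A2) fails, there are $i$, $\eps>0$ and times $t_k\to\infty$ with $\eps_i(t_k)>\eps$. Let $s_k\ge0$ be the least time with $V(s_k,t_k)\le\eps$. There is no relay of width $\eps^{-2}$ to $i$ within $[s_k,t_k]$. By (A1), for each fixed $s$ there is such a relay within $[s,t]$ for all large $t$. Hence $s_k\to\infty$. Passing to a subsequence, we may assume that $0<s_1<t_1<s_2<t_2<\cdots$ and $V(s_k,t_k)=\eps$.

Construct a common trajectory $\xi$ of the leaders inductively. It is at rest outside the intervals $[s_k,t_k]$, and on each of them it is given by Lemma \ref{two}. By Lemma \ref{girsanov}, the law up to time $t_k$ depends only on $\xi$ up to $t_k$, so later choices do not affect earlier ones. For this one admissible motion, each interval $[s_k,t_k]$ contains a time at which some follower has mean square error at least $c\eps^2$. Containment therefore fails. \eop

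\begin{remark}
Protocols I and II are not informed, while the necessity proofs cover informed protocols. So advance knowledge of the switching signal does not enlarge the class of solvable networks in Theorems \ref{T1} and \ref{T5}. The lower bounds use coinciding leaders. This is allowed because containment is required for all initial positions.
\end{remark}

\section{Examples}

\noindent{\bf Example 1 (fixed graph).} Let the graph be fixed, with a spanning forest rooted at the leaders. Every interval of length $nb$ contains a relay of width $b$ to each follower, and no interval shorter than $b$ does. So (A2) is equivalent to $\int_t^{t+1}v\to0$. The dynamic leaders of Zheng, Li and Wang (2014) satisfy this when their gain is square integrable or tends to zero. Theorem \ref{T5} needs no relation between the leaders' velocities and a gain.

\medskip\noindent{\bf Example 2 (growing windows).} Let $0\le\alpha<1$ and $2\le t_{k+1}-t_k=O(t_k^\alpha)$. Suppose that the union graph of each window $[t_k,t_{k+1})$ has a spanning forest rooted at the leaders.

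For large $R$, any $R$ consecutive windows contain a relay to each follower whose width is at least a constant times $R$. To see this, divide the windows into $n$ consecutive groups of $\lfloor R/n\rfloor$ windows. In every window of a group, some link leaves the set of agents reached so far, unless all agents have been reached. One such link appears in at least a fraction $n^{-2}$ of the windows of the group. By the dwell time, it is on there for a total time of order $R/n^3$, so a new follower is reached.

For stationary leaders this gives $\eps_i(t)^2=O(t^{\alpha-1})$. By Theorem \ref{T3}, the mean square error is $O(t^{\alpha-1}\log t)$ for every $\alpha<1$. In particular, the critical exponent $1/2$ found by Chen et al.\ (2017) for stochastic approximation is not a barrier for containment.

Now let $v(t)=(1+t)^{-\beta}$ with $\beta>\alpha$. Using the interval of length $\min\{t/2,\ t^{(\alpha+2\beta)/3}\}$ that ends at $t$, we get
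\[
\eps_i(t)=O\big(t^{-\min\{(\beta-\alpha)/3,\ (1-\alpha)/2\}}\big).
\]
So Protocol I achieves containment in both senses. The condition $\beta>\alpha$ cannot be weakened. If $\beta\le\alpha$ and all links from the leaders are off during infinitely many intervals of length of order $t^\alpha$, then $V$ is bounded below on these intervals, and (A2) fails.

\section{Conclusions}

We studied single-integrator followers with a common clock, distinguishable neighbors, and known bounds on the dwell time and the noise intensity. For stationary leaders, containment under measurement noises is possible exactly when the recurrent links contain a spanning forest rooted at the leaders. One protocol covers all such networks, and no quiet protocol does. For leaders with a known speed bound, the numbers $\eps_i(t)$ give an exact mean square criterion, together with upper and lower error bounds.

Several questions are not settled here. For dynamic leaders, Theorem \ref{T3} gives only a sufficient condition for almost sure containment. We do not know whether the factors $\log t$ and $\eps_i(t)^{-\delta}$ can be removed from the mean square bounds. The constants have not been optimized, and both protocols use memory that grows with time. Networks with indistinguishable neighbors or without a dwell time remain to be studied.

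\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bertsekas, D.~P., and Tsitsiklis, J.~N. (1989). \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall.

Chen, G., Wang, L.~Y., Chen, C., and Yin, G. (2017). Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises. \emph{IEEE Trans. Automat. Control}, 62. arXiv:1510.07021.

Cheng, L., Wang, Y., Ren, W., Hou, Z.-G., and Tan, M. (2014). Containment control of multi-agent systems with dynamic leaders based on a $PI^n$-type approach. arXiv:1411.4346.

Feinerman, O., and Korman, A. (2015). Clock synchronization and distributed estimation in highly dynamic networks: an information theoretic approach. arXiv:1504.08247.

Huang, M. (2012). Stochastic approximation for consensus: a new approach via ergodic backward products. \emph{IEEE Trans. Automat. Control}, 57.

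Huang, M., and Manton, J.~H. (2009). Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior. \emph{SIAM J. Control Optim.}, 48.

Ji, M., Ferrari-Trecate, G., Egerstedt, M., and Buffa, A. (2008). Containment control in mobile networks. \emph{IEEE Trans. Automat. Control}, 53.

Li, T., and Zhang, J.-F. (2010). Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises. \emph{IEEE Trans. Automat. Control}, 55.

Liptser, R.~S., and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

Liu, H., Xie, G., and Wang, L. (2012). Necessary and sufficient conditions for containment control of networked multi-agent systems. \emph{Automatica}, 48.

Mitra, A., Richards, J.~A., Bagchi, S., and Sundaram, S. (2020). Distributed state estimation over time-varying graphs: exploiting the age-of-information. arXiv:2001.07006.

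Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control}, 50.

Shi, G., Hong, Y., and Johansson, K.~H. (2012). Connectivity and set tracking of multi-agent systems guided by multiple moving leaders. \emph{IEEE Trans. Automat. Control}, 57. arXiv:1112.1335.

Wang, Y., Cheng, L., Hou, Z.-G., Tan, M., and Wang, M. (2014). Containment control of multi-agent systems in a noisy communication environment. \emph{Automatica}, 50.

Witsenhausen, H.~S. (1968). A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6.

Zheng, Y., Li, T., and Wang, L. (2014). Containment control of multi-agent systems with measurement noises. arXiv:1405.4681.

\endgroup
\end{document}
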